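\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Dmin}{D_{\mathrm{min}}}
\newcommand{\Dmax}{D_{\mathrm{max}}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Redundancy of Update-Efficient Rate-Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For lossy compression within $\epsilon$ of the rate-distortion function, Mazumdar \emph{et al.}~\cite{mcw} observe that a change in one source symbol need only change $O(\epsilon^{-1}\log\epsilon^{-1})$ stored bits, and ask whether this number must grow at all. For every finite-alphabet memoryless source, finite distortion measure and interior distortion level, we show that long codes must change $\Omega(1/\epsilon)$ bits on average. This is the exact order when the encoder may depend on the update history, and is within a logarithmic factor when it may not. We also show that, in a binary distributed coding problem, corrupting the encoders' common component with probability $\delta$ costs a rate of order $\sqrt{\delta}$, up to a factor of $\sqrt{\log(1/\delta)}$.
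\end{abstract}

\section{Introduction}
Rate-distortion theory identifies the smallest rate at which a discrete memoryless source can be stored under a distortion constraint. The \emph{redundancy} of a code is the amount by which its rate exceeds this limit, and its dependence on the blocklength $n$ is now well understood. Pilc~\cite{pilc} and Zhang \emph{et al.}~\cite{zyw} established the scale $\frac{\log n}{n}$.\footnote{Logarithms are natural and rates are in nats. We write $h(\cdot)$ for the binary entropy function and $a*b=a(1-b)+b(1-a)$.} For variable-length codes, Sriramu and Wagner~\cite{sw} showed that the coefficient is $\frac12$ for symmetric source-distortion pairs, and Fan~\cite{fan} has since found the coefficients for general finite alphabets.

These converses vanish as $n\to\infty$, so they do not restrict how a long code may behave. We study one such behavior: when a single source symbol changes, how much of the compressed file must change with it? For lossless compression, this question has been studied by Montanari and Mossel~\cite{mm}, Vatedka and Tchamkerten~\cite{vt}, and Wen and Gohari~\cite{wg}. For lossy compression, cutting the source into short blocks gives redundancy $\epsilon$ with $O(\epsilon^{-1}\log\epsilon^{-1})$ changed bits. Mazumdar \emph{et al.}~\cite{mcw} left open whether this is optimal, and even whether the number of changed bits must grow as $\epsilon\to0$. A long code need not split into blocks, and at the decoder it can do exponentially better than one that does. For the binary symmetric source, sparse-graph codes reconstruct each symbol from only $O(\log\epsilon^{-1})$ stored bits~\cite{mcw}.

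We show that no comparable gain is available at the encoder. Our setting is a finite-alphabet memoryless source, a finite distortion measure, and a distortion level strictly between the minimum and the cutoff distortion. As $n\to\infty$, a code with redundancy $\epsilon\to 0$ must, on average per update,
\begin{enumerate}[i)]
    \item change $\Omega(1/\epsilon)$ stored bits,
    \item change $\Omega(1/\epsilon)$ reconstruction symbols, and
    \item reread $\Omega(1/\epsilon)$ source symbols.
\end{enumerate}
In particular, a file that is updated without access to the original data cannot approach the rate-distortion function. A simple history-dependent scheme meets all three bounds up to constants. For encoders that are functions of the current source alone, the bounds show that block codes are optimal up to a logarithmic factor.

The converse compares the reconstructions before and after about $\epsilon n$ updates. To meet the distortion constraint, they must differ at a constant fraction of the updated positions. However, a nearly optimal description can carry only a bounded number of nats about each of these positions, whereas locating one takes about $\log\epsilon^{-1}$ nats. The reconstructions must therefore differ at a constant fraction of \emph{all} positions. When the optimal test channel is unique, we identify the limiting behavior of history-independent encoders exactly: the two reconstructions look like independent outputs of that channel.

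The same phenomenon limits distributed coding. Wagner \emph{et al.}~\cite{wka} showed that two encoders can benefit from applying the same quantizer to a common component. If the component is only approximately common, long random quantizers no longer agree. Shirani and Pradhan~\cite{sp1,sp2} recover much of the benefit with quantizers of constant blocklength, and they prove the loss of agreement for single-letter random coding ensembles. We prove a converse for all codes in the binary example of~\cite{wka,sp1}. It shows that noise of probability $\delta$ costs a rate of at least a constant times $\sqrt\delta$, which constant-blocklength quantizers match up to a factor of $\sqrt{\log(1/\delta)}$.

Comparing near-optimal solutions on correlated inputs is the idea behind disorder chaos~\cite{chatterjee} and overlap-gap arguments~\cite{gs,gjw}. Those results concern specified random ensembles, while here the codebook is arbitrary. The penalty for updating without the original data has an analogue for approximate membership filters~\cite{lp}. We also use the random-order chain rule that underlies the area theorem~\cite{mmu}, and the comparison of noise with erasures from~\cite{samorodnitsky,pw}.

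\section{Problem Setup}
Let $\mathcal X$ and $\mathcal Y$ be finite source and reconstruction alphabets, let $P_X$ have full support, and let $d:\mathcal X\times\mathcal Y\to[0,\Dmax]$ with $\Dmax<\infty$. For sequences, $d(x^n,y^n)=\frac1n\sum_{t=1}^n d(x_t,y_t)$.

\begin{definition}[Update process]
Let $X[0]\sim P_X^{\times n}$. For $k\ge1$, the $k$th \emph{update} consists of a position $T_k$, uniform on $\{1,\ldots,n\}$, and a symbol $\xi_k\sim P_X$. All of these are independent. The sequence $X[k]$ is obtained from $X[k-1]$ by writing $\xi_k$ in position $T_k$.
\end{definition}

\begin{definition}[Scheme]
Let $U$ be common randomness, independent of the update process. A \emph{scheme} stores a string $M[k]\in\{0,1\}^m$ that is a function of $U$, $X[0]$ and the first $k$ updates. Its reconstruction is $Y[k]=g_k(M[k],U)$, and its rate is $\frac mn\log2$. It \emph{meets distortion} $D$ if $E[d(X[k],Y[k])]\le D$ for all $k\ge0$. It is \emph{static} if $M[k]=f(X[k],U)$ and $g_k=g$ for fixed maps $f$ and $g$.
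\end{definition}

\begin{definition}[Update costs]
The $k$th update has three costs.
\begin{enumerate}[i)]
    \item The \emph{write cost} is the Hamming distance between $M[k-1]$ and $M[k]$.
    \item The \emph{output cost} is the Hamming distance between $Y[k-1]$ and $Y[k]$.
    \item If $M[k]$ is computed from $(k,M[k-1],T_k,\xi_k,U)$ by adaptively reading symbols of $X[k-1]$, the \emph{read cost} is the number of symbols read. Otherwise it is infinite.
\end{enumerate}
A cost sequence $c_1,c_2,\ldots$ has \emph{average} $\limsup_{k\to\infty}\frac1k\sum_{j\le k}E[c_j]$.
\end{definition}

Among schemes that meet distortion $D$, we define three smallest rates. For $R_n(D,u)$, at least one of the three costs must have average at most $u$. For $\overline{R_n}(D,u)$, all three must. For $R^{\mathrm s}_n(D,u)$, the scheme must be static and all three costs must be at most $u$ with probability one. Thus
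\begin{equation}
    R_n(D,u)\le\overline{R_n}(D,u)\le R_n^{\mathrm s}(D,u).
\end{equation}

\subsection{Rate-Distortion function}
Let $R_I(D)$ be the minimum of $I(X;Y)$ subject to $E[d(X,Y)]\le D$, and define
\begin{equation*}
    \Dmin=E\big[\min_y d(X,y)\big],\qquad D^*=\min_y E[d(X,y)].
\end{equation*}
For $\Dmin<D<D^*$, let $-\lambda$ be the slope of a supporting line of $R_I$ at $D$, so that $0<\lambda<\infty$. By duality~\cite[Sec.~9.4]{gallager}, there is a function $\jmath:\mathcal X\to\mathbb R$ such that $L(x,y)=\exp(\jmath(x)-\lambda d(x,y))$ satisfies
\begin{align}
    E[\jmath(X)]&=R_I(D)+\lambda D, \label{eq:dual1}\\
    \sum_x P_X(x)L(x,y)&\le1\quad\text{for all }y. \label{eq:dual2}
\end{align}

\subsection{A distributed problem}\label{sec:distsetup}
Fix $p,\alpha\in(0,\frac12)$ and $0<D<p*\alpha$. Let $X^n$ be uniform on $\{0,1\}^n$. Let $\tilde X^n$ be its output through a memoryless $\mathrm{BSC}(\delta)$, and let $S^n$ be the output of $\tilde X^n$ through an independent $\mathrm{BSC}(p)$.

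One encoder sends $M=f_1(X^n)$, which takes at most $\exp(n(\log2-h(\alpha)))$ values. Another sends $J=f_2(\tilde X^n,S^n)$, which takes at most $\exp(nR_2)$ values. From $(M,J)$, the decoder must produce $\hat S^n$ within expected normalized Hamming distance $D$ of $S^n$. Let $R_2^*(\delta)$ be the infimum of $R_2$ over all blocklengths and codes. For an exactly common component~\cite{wka},
\begin{equation}
    R_2^*(0)=h(p*\alpha)-h(D). \label{eq:wka}
\end{equation}

\section{Main Results}
Our first result determines the order of the redundancy in terms of the update cost. It needs neither symmetry nor curvature.

\begin{theorem}\label{thm:main}
Let $\Dmin<D<D^*$. There are constants $c,C,u_0>0$, depending only on $(P_X,d,D)$, such that for all $n\ge1$ and $u\ge0$,
\begin{equation}
    R_n(D,u)-R_I(D)\ge\frac{c}{1+u}-\frac Cn, \label{eq:conv}
\end{equation}
and for all $u\ge u_0$,
\begin{align}
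    \limsup_{n\to\infty}\overline{R_n}(D,u)-R_I(D)&\le\frac Cu, \label{eq:ach}\\
    \limsup_{n\to\infty}R_n^{\mathrm s}(D,u)-R_I(D)&\le\frac{C\log u}{u}. \label{eq:achstatic}
\end{align}
\end{theorem}

\begin{corollary}
Let $\Dmin<D<D^*$ and $r\ge1$. If a static scheme meets distortion $D$ and computes each stored bit by adaptively reading at most $r$ source symbols, then its redundancy is at least $c'/r-C/n$, where $c'>0$ depends only on $(P_X,d,D)$.
\end{corollary}
\begin{proof}
An update changes a given bit with probability at most $r/n$, so the average write cost is at most $mr/n$. Either the redundancy exceeds $1$, or $m/n\le(R_I(D)+1)/\log2$ and (\ref{eq:conv}) gives the claim.
\end{proof}

For static schemes, we can describe the change in the reconstruction precisely.

\begin{theorem}\label{thm:chaos}
Let $\Dmin<D<D^*$, and suppose that a unique channel $Q$ minimizes $I(X;Y)+\lambda E[d(X,Y)]$. Consider a static scheme of rate $R_I(D)+\epsilon$ that meets distortion $D$. Obtain $X'$ from $X\sim P_X^{\times n}$ by resampling each symbol independently with probability $\delta\in(0,1]$, and let $Y,Y'$ be the two reconstructions under the same $U$. For an independent uniform position $T$, the law of $(X_T,Y_T,Y'_T)$ is within total variation distance
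\begin{equation}
    C\big(\sqrt{\epsilon/\delta}+\delta\big)
\end{equation}
of $P_X(x)Q(y|x)Q(y'|x)$, where $C$ depends only on $(P_X,d,D)$.
\end{theorem}

For example, take the binary symmetric source with Hamming distortion and $\epsilon\ll\delta\ll1$. The sources then differ in a vanishing fraction of positions, while the expected fraction in which the reconstructions differ tends to $2D(1-D)$. Theorem~\ref{thm:chaos} is proved in Appendix~\ref{app:chaos}.

\begin{theorem}\label{thm:dist}
For the problem of Section~\ref{sec:distsetup}, there are constants $c,C>0$, depending only on $(p,\alpha,D)$, such that for all sufficiently small $\delta>0$,
\begin{equation}
    c\sqrt\delta\le R_2^*(\delta)-R_2^*(0)\le C\sqrt{\delta\log(1/\delta)}.
\end{equation}
\end{theorem}

In the proofs, $c$ and $C$ denote positive constants with the stated dependence, whose values may change between occurrences.

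\section{Proof of the achievability results}
To prove (\ref{eq:ach}), we refresh the blocks of a block code in rotation. Let $C_0=\log_2|\mathcal X|+2$ and
\begin{equation}
    D_0=D-\Dmax(C_0+2)/u.
\end{equation}
For large $u$, we have $D_0>(\Dmin+D)/2$, so convexity gives $R_I(D_0)\le R_I(D)+C/u$. Choose a fixed-rate code with blocklength $b\ge u$, expected distortion at most $D_0$, and rate at most $R_I(D_0)+1/u$. It uses at most $C_0b$ bits.

At time $0$, encode $\lfloor n/b\rfloor$ disjoint blocks with this code, and reconstruct the remaining symbols by a constant. After every $\nu=\lceil C_0b/u\rceil$ updates, read and re-encode the next block in cyclic order. Each of the three costs has average at most $C_0b/\nu\le u$.

At any time, each block was last encoded at most $n\nu/b$ updates ago. A given symbol has been updated since then with probability at most $\nu/b\le(C_0+1)/u$. For $n\ge bu$, the unencoded symbols form a fraction at most $1/u$ of the source. The expected distortion is therefore at most $D$, which proves (\ref{eq:ach}).

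The bound (\ref{eq:achstatic}) is the block construction of~\cite{mcw}. For all large $b$, there is a code of length $b$ with at most $\exp(bR_I(D))$ codewords and expected distortion at most $D+C\frac{\log b}{b}$~\cite{pilc,yz}. Extend each block by $O(\log b)$ further source symbols, which are stored exactly and reproduced with expected distortion $\Dmin$. This brings the distortion strictly below $D$ at rate $R_I(D)+O(\frac{\log b}{b})$. Apply the extended code to disjoint blocks. For large $n$, the slack in distortion absorbs the leftover symbols. An update affects only one block, so all costs are $O(b)$, and we take $b$ to be a small multiple of $u$.

For Theorem~\ref{thm:dist}, we use a constant-blocklength quantizer, following~\cite{sp1}. A Hamming ball of radius $r\le b/2$ contains at least $e^{bh(r/b)}/(b+1)$ points. By random covering, for large $b$ there is thus a map $\phi:\{0,1\}^b\to\{0,1\}^b$ that takes at most $\exp(b(\log2-h(\alpha)))$ values and moves each point by at most $b\alpha_b$, where $\alpha_b=\alpha+C\frac{\log b}{b}$.

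The first encoder sends $V=\phi(X^b)$ for each of many blocks. The second computes $\tilde V=\phi(\tilde X^b)$ and conveys it by Slepian--Wolf coding~\cite{ck}. Since $\Pr(V\ne\tilde V)\le b\delta$, Fano's inequality bounds the rate needed by
\begin{equation}
    \tfrac1bH(\tilde V|V)\le\left(\tfrac1b+b\delta\right)\log2.
\end{equation}
With probability tending to one, the concatenated residual $S\oplus\tilde V$ has normalized weight at most $p*\alpha_b+o(1)$. By the type covering lemma~\cite{ck}, the second encoder can describe it with distortion strictly below $D$ at any rate above $h(p*\alpha_b)-h(D)$. Hence
\begin{equation}
    R_2^*(\delta)-R_2^*(0)\le C\left(\frac{\log b}{b}+b\delta\right).
\end{equation}
Taking $b=\lceil\sqrt{\log(1/\delta)/\delta}\rceil$ gives the upper bound.

\section{Proof of the converse result}
We begin with a form of the rate-distortion converse. Let $X\sim P_X^{\times n}$ be independent of $U$, and let $Z_1,\ldots,Z_n$ be functions of $(W,U)$ for a finite random variable $W$. If $G>0$ satisfies $\sum_xP_X(x)G(x,z)\le1$ for all $z$, then
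\begin{equation}
    I(X;W|U)\ge\sum_t I(X_t;Z_t)\ge\sum_t E[\log G(X_t,Z_t)]. \label{eq:dv}
\end{equation}
The first step uses the independence of the $X_t$, and the second is the log-sum inequality.

\begin{lemma}\label{lemma:two}
There are constants $A,a,\delta_0>0$, depending only on $(P_X,d,D)$, with the following property. Consider a scheme of rate $R_I(D)+\epsilon$ that meets distortion $D$, and an integer $N\ge1$ with $A\epsilon n\le N\le\delta_0n$. Let $(X,M,Y)$ and $(X',M',Y')$ be the source, stored string and reconstruction at any two times $k$ and $k+N$. Then
\begin{align}
    E\big[|\{t:Y_t\ne Y_t'\}|\big]&\ge an, \label{eq:far}\\
    I(X;M'|M,U)&\ge an. \label{eq:newinfo}
\end{align}
\end{lemma}

\begin{proof}
Call $y,y'\in\mathcal Y$ \emph{distinguishable} if $d(x,y)-d(x,y')$ is not constant in $x$. Such a pair exists because $\Dmin<D^*$. Let $\Delta$ be the set of $t$ for which $Y_t$ and $Y'_t$ are distinguishable. Relabel the positions of the intervening updates as $T_1,\ldots,T_N$. These updates are independent of $(X,M,U)$. We take $\delta_0\le1$ and set
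\begin{equation*}
    A=\frac{4}{\lambda(D^*-D)},\quad \gamma=\frac{D^*-D}{8\Dmax},\quad B=\frac1A+\lambda\Dmax.
\end{equation*}

Apply (\ref{eq:dv}) with $G=L$ to the \emph{old} source and the \emph{new} reconstruction. With (\ref{eq:dual1}) and the rate constraint, this gives
\begin{align}
    0\le H(M'|X,U)&=H(M'|U)-I(X;M'|U)\nonumber\\
    &\le n\epsilon+n\lambda\big(E[d(X,Y')]-D\big). \label{eq:cross}
\end{align}
Since $X$ and $X'$ differ in at most $N$ positions,
\begin{equation}
    E[d(X,Y')]\le D+\Dmax N/n. \label{eq:crossdist}
\end{equation}
It follows that
\begin{equation}
    H(M'|X,U)\le BN. \label{eq:budget}
\end{equation}

\emph{Step 1: $\Delta$ contains many updated positions.}
Each position is updated with probability $1-(1-1/n)^N\ge N/(2n)$. Its new symbol is then independent of $Y$, so its expected distortion from $Y$ is at least $D^*$. Therefore
\begin{equation*}
    E[d(X',Y)-d(X,Y)]\ge\frac{N}{2n}(D^*-D).
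\end{equation*}
By (\ref{eq:cross}), we also have $E[d(X,Y')-d(X',Y')]\ge-\epsilon/\lambda$. Adding these bounds and using $A\epsilon n\le N$, we obtain
\begin{multline}
    \sum_t E\big[d(X'_t,Y_t)-d(X_t,Y_t)\\
    +d(X_t,Y'_t)-d(X'_t,Y'_t)\big]\ge\frac N4(D^*-D).
\end{multline}
The expression in brackets is at most $2\Dmax$. It vanishes unless $t$ was updated and $t\in\Delta$. Hence
\begin{equation}
    \sum_{j=1}^N\Pr(T_j\in\Delta)\ge\gamma N. \label{eq:hit}
\end{equation}

\emph{Step 2: $\Delta$ has linear size.}
Let $q=E[|\Delta|]/n$, which is positive by (\ref{eq:hit}). If $T_j$ and $\Delta$ were independent, the event $\{T_j\in\Delta\}$ would have probability $q$. Data processing for relative entropy therefore gives
\begin{equation}
    I(T_j;\Delta)\ge\Pr(T_j\in\Delta)\log\frac1q-\log2. \label{eq:locate}
\end{equation}
On the other hand, the $T_j$ are independent of each other and of $(X,M,U)$. By (\ref{eq:budget}),
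\begin{align}
    \sum_{j=1}^N I(T_j;\Delta)&\le I(T^N;X,M,U,M')\nonumber\\
    &\le H(M'|X,U)\le BN. \label{eq:locbudget}
\end{align}
Combining (\ref{eq:hit})--(\ref{eq:locbudget}) yields
\begin{equation}
    q\ge a_0:=\exp\left(-\frac{B+\log2}{\gamma}\right).
\end{equation}

\emph{Step 3: $M'$ carries new information about $X$.}
If $y$ and $y'$ are distinguishable, then $L(\cdot,y)$ and $L(\cdot,y')$ are not proportional, and the Cauchy--Schwarz inequality for them is strict. By (\ref{eq:dual2}), there is thus a $\beta>0$ for which
\begin{equation*}
    G(x,(y,y'))=\sqrt{L(x,y)L(x,y')}\;e^{\beta\Ind\{y,y'\text{ distinguishable}\}}
\end{equation*}
is admissible in (\ref{eq:dv}). Using (\ref{eq:crossdist}), we get
\begin{equation*}
    I(X;M,M'|U)\ge nR_I(D)-\tfrac12\lambda\Dmax N+\beta a_0n.
\end{equation*}
Subtracting $I(X;M|U)\le n(R_I(D)+\epsilon)$ gives
\begin{equation}
    I(X;M'|M,U)\ge\beta a_0n-BN.
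\end{equation}
The lemma follows with $\delta_0=\min\{1,\beta a_0/(2B)\}$ and $a=a_0\min\{1,\beta/2\}$.
\end{proof}

We now prove (\ref{eq:conv}). Consider a scheme of rate $R_I(D)+\epsilon$ that meets distortion $D$, with one cost of average at most $u$. By (\ref{eq:dv}), $\epsilon\ge0$. Put $N=\lfloor A\epsilon n\rfloor+1$. If $N>\delta_0n$, then $A\epsilon+1/n>\delta_0$, which implies (\ref{eq:conv}).

Otherwise, Lemma~\ref{lemma:two} applies, and $m\le\mu n$ with $\mu=(R_I(D)+\delta_0/A)/\log2$. Some window of $N$ consecutive updates has total expected cost $w\le(1+u)N$. We apply the lemma to the endpoints of this window.
\begin{enumerate}[i)]
    \item For the write cost, let $p_i=\Pr(M_i\ne M_i')$, so that $\sum_ip_i\le w$. Since $h(p_i)\le2\sqrt{p_i}$, (\ref{eq:newinfo}) gives
    \begin{equation*}
        an\le H(M\oplus M')\le\sum_ih(p_i)\le2\sqrt{\mu nw}.
    \end{equation*}
    \item For the output cost, (\ref{eq:far}) and the triangle inequality give $an\le w$.
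    \item For the read cost, let $\omega$ denote the updates in the window. Given $(M,U,\omega)$, the symbols that are read determine $M'$, and their possible sequences form a prefix-free set over $\mathcal X$. Since $\omega$ is independent of $(X,M,U)$, (\ref{eq:newinfo}) gives
    \begin{equation*}
        an\le I(X;M'|M,U,\omega)\le w\log|\mathcal X|.
    \end{equation*}
\end{enumerate}
In every case $w\ge cn$. Therefore
\begin{equation}
    A\epsilon+\frac1n\ge\frac Nn\ge\frac{c}{1+u},
\end{equation}
which completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the distributed converse}
Fix a code for the problem of Section~\ref{sec:distsetup}, and set
\begin{equation}
    \epsilon=R_2-h(p*\alpha)+h(D)+\delta,\qquad\kappa=(1-2p)^2.
\end{equation}
We extract a quantization of $X^n$ from the first message. We then show that the second encoder must be able to guess it, although it is sensitive to noise.

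The message $M$ may be binned, so we define the quantization with the help of some revealed source symbols. Let $\tau_1,\ldots,\tau_n$ be i.i.d.\ uniform labels in $[0,1]$, independent of everything else. For $\theta\in[0,1]$, define
\begin{align}
    O_{t,\theta}&=\{(i,\tau_i,X_i):i\ne t,\ \tau_i\le\theta\}, \label{eq:O}\\
    \pi_{t,\theta}&=\Pr(X_t=1|M,O_{t,\theta}),\\
    V_{t,\theta}&=\Ind\{\pi_{t,\min(\theta,\kappa)}>1/2\}.
\end{align}
Angle brackets denote an expectation followed by an average over $t$.

\begin{lemma}\label{lemma:marks}
We have $\epsilon\ge\delta$ and
\begin{equation}
    \int_0^1\avg{(\pi_{t,\theta}-\alpha*V_{t,\theta})^2}d\theta\le C\epsilon. \label{eq:marks}
\end{equation}
\end{lemma}

Write $V_{t,\kappa}=v_t(X^n)$, where the function $v_t$ depends on the labels. Define its \emph{noise sensitivity} by
\begin{equation}
    \NS(a)=\avg{\Ind\{v_t(X^n)\ne v_t(X^n\oplus Z^n)\}},
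\end{equation}
where $Z^n$ is independent i.i.d.\ $\mathrm{Bernoulli}(a)$ noise.

\begin{lemma}\label{lemma:guess}
We have $\NS(\delta*\delta)\le C\epsilon$.
\end{lemma}

\begin{lemma}\label{lemma:sensitive}
There is a constant $C_1$ such that $\NS(a)\ge\alpha^2/4$ whenever $C_1\epsilon\le a\le1/2$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:lemmas}. We may assume that $(C_1+1)\epsilon\le1/4$, since the lower bound is otherwise immediate for small $\delta$. Let $j=\lceil C_1\epsilon/\delta\rceil$, so that $j\delta\le(C_1+1)\epsilon$. Applying $\mathrm{Bernoulli}(\delta*\delta)$ noise $j$ times gives noise of probability
\begin{equation}
    a=\tfrac12\left(1-(1-2\delta)^{2j}\right)\ge j\delta\ge C_1\epsilon.
\end{equation}
Every intermediate sequence is uniform, so the triangle inequality gives
\begin{equation}
    \frac{\alpha^2}{4}\le\NS(a)\le j\,\NS(\delta*\delta)\le\frac{C\epsilon^2}{\delta}.
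\end{equation}
By (\ref{eq:wka}), $R_2-R_2^*(0)\ge c\sqrt\delta-\delta$ at every blocklength. This completes the proof of Theorem~\ref{thm:dist}.

\section{On the Endpoints and the Remaining Gap}
Unlike the blocklength converse in~\cite{sw}, the bound (\ref{eq:conv}) holds on straight segments of the rate-distortion function. It can fail at the endpoints. At $D=D^*$, nothing needs to be stored. For the binary symmetric source with Hamming distortion and $D=0$, storing the source itself has zero redundancy, reads nothing, and changes at most one bit per update.

We have not determined the exact order for static schemes. Their redundancy lies between $c/u$ and $C\log u/u$, and the factor $\sqrt{\log(1/\delta)}$ in Theorem~\ref{thm:dist} has the same origin. By (\ref{eq:ach}), a proof that the logarithm in (\ref{eq:achstatic}) is necessary would have to use the fact that the encoder ignores the update history. Our constants are not optimized.

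\onecolumn
\appendices
\section{Detailed Computations}\label{app:comp}

\subsection{A quadratic form of Mrs.\ Gerber's lemma}
We need the following strengthening of the convexity in~\cite{mgl}. Let $r(a)=\min\{|a-\alpha|,|a-(1-\alpha)|\}$. There are $\zeta,c>0$ such that
\begin{equation}
    F(a):=h(p*a)-h(p*\alpha)-\zeta\big(h(a)-h(\alpha)\big)\ge c\,r(a)^2\quad\text{for all }a\in[0,1]. \label{eq:mgl}
\end{equation}
By symmetry, it suffices to consider $a\le1/2$. Put $\rho=1-2p$, $x=1-2a$ and $\psi(x)=\rho\artanh(\rho x)/\artanh(x)$, and choose $\zeta=\psi(1-2\alpha)$. For $0<a<1/2$,
\begin{equation}
    F'(a)=2\artanh(x)\,\big(\psi(x)-\zeta\big).
\end{equation}
The function $\chi(x)=x\artanh'(x)/\artanh(x)$ is the mean of the distribution on odd positive integers $i$ with weights proportional to $x^i/i$. It is therefore strictly increasing, and
\begin{equation}
    x\psi'(x)/\psi(x)=\chi(\rho x)-\chi(x)<0.
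\end{equation}
Thus $F$ is strictly decreasing on $[0,\alpha]$ and strictly increasing on $[\alpha,1/2]$, with $F(\alpha)=0$ and $F''(\alpha)>0$. Compactness now gives (\ref{eq:mgl}).

\subsection{Replacing noise by erasures}
Applying the chain rule in increasing order of the labels, we have
\begin{align}
    \tfrac1nH(X^n|M)&=\int_0^1\avg{h(\pi_{t,\theta})}d\theta, \label{eq:chainX}\\
    \tfrac1nH(S^n|M)&=\int_0^1\frac1n\sum_tH\big(S_t\,\big|\,M,\{(i,S_i):i\ne t,\ \tau_i\le\theta\}\big)\,d\theta.
\end{align}
If $W-X_i-S_i$ is a Markov chain whose second link is a $\mathrm{BSC}(p')$, then $I(W;S_i)\le(1-2p')^2I(W;X_i)$~\cite{pw}. In our case $p'=p*\delta$, so the factor is at most $\kappa$.

Fix $i\ne t$, and condition on $M$ and the observations of all other coordinates. The chain $S_t-X_i-S_i$ still holds. Hence observing $S_i$ with probability $\theta$ gives no more information about $S_t$ than observing $X_i$ with probability $\kappa\theta$. Replacing the observations one coordinate at a time yields
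\begin{equation}
    \tfrac1nH(S^n|M)\ge\int_0^1\avg{h(\delta*p*\pi_{t,\kappa\theta})}d\theta\ge\int_0^1\avg{h(p*\pi_{t,\kappa\theta})}d\theta. \label{eq:chainS}
\end{equation}

\section{Proofs of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lemma:marks}]
The rate and distortion constraints give
\begin{equation}
    H(X^n|M)\ge nh(\alpha),\qquad H(S^n|M)\le nR_2+nh(D)=n\big(h(p*\alpha)+\epsilon-\delta\big). \label{eq:constraints}
\end{equation}
The process $\pi_{t,\theta}$ is a martingale in $\theta$, and the second derivative of $a\mapsto h(p*a)$ is at most $-4\kappa$. Hence
\begin{equation}
    \avg{h(p*\pi_{t,\kappa\theta})}\ge\avg{h(p*\pi_{t,\theta})}+2\kappa\avg{(\pi_{t,\theta}-\pi_{t,\kappa\theta})^2}.
\end{equation}
Substitute this in (\ref{eq:chainS}) and apply (\ref{eq:mgl}). By (\ref{eq:chainX}) and (\ref{eq:constraints}), we obtain
\begin{equation}
    \epsilon-\delta\ge c\int_0^1\avg{(\pi_{t,\theta}-\pi_{t,\kappa\theta})^2+r(\pi_{t,\theta})^2}d\theta\ge0. \label{eq:twoterms}
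\end{equation}
For $\theta\le\kappa$, we have $|\pi_{t,\theta}-\alpha*V_{t,\theta}|=r(\pi_{t,\theta})$. For $\theta>\kappa$, we have
\begin{equation}
    |\pi_{t,\theta}-\alpha*V_{t,\theta}|\le|\pi_{t,\theta}-\pi_{t,\kappa}|+r(\pi_{t,\kappa})\le2|\pi_{t,\theta}-\pi_{t,\kappa}|+r(\pi_{t,\theta}).
\end{equation}
In the latter case $\kappa\theta\le\kappa\le\theta$, so orthogonality of martingale increments gives $\avg{(\pi_{t,\theta}-\pi_{t,\kappa})^2}\le\avg{(\pi_{t,\theta}-\pi_{t,\kappa\theta})^2}$. Thus (\ref{eq:marks}) follows from (\ref{eq:twoterms}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:guess}]
Let $W_a(\cdot|\cdot)$ denote the transition law of the $\mathrm{BSC}(a)$, let $\lambda_a=\log\frac{1-a}{a}$, and let $\KL(\cdot\|\cdot)$ denote binary relative entropy. Put $V_t=V_{t,\tau_t}$. Given $M$ and the labels, $V_t$ depends only on source symbols whose labels are smaller than $\tau_t$. Since $\KL(a\|b)\le(a-b)^2/(b(1-b))$, (\ref{eq:chainX}) and (\ref{eq:marks}) give
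\begin{equation}
    0\le-H(X^n|M)-\sum_tE[\log W_\alpha(X_t|V_t)]=n\int_0^1\avg{\KL(\pi_{t,\theta}\|\alpha*V_{t,\theta})}d\theta\le Cn\epsilon. \label{eq:firstgap}
\end{equation}
By (\ref{eq:constraints}), the left inequality implies that $\avg{\Ind\{X_t\ne V_t\}}\ge\alpha$. The noise $S_t\oplus X_t$ is independent of $(X_t,V_t)$, so $\avg{\Ind\{S_t\ne V_t\}}\ge p*\alpha$. Together with the distortion constraint, this gives
\begin{equation}
    \sum_tE\left[\log\frac{W_{p*\alpha}(S_t|V_t)}{W_D(S_t|\hat S_t)}\right]\le n\big(h(D)-h(p*\alpha)\big). \label{eq:ratio}
\end{equation}

Define a channel $G$ and its normalizer $\Gamma$ by
\begin{equation}
    G(s|x,v,\hat s)=\frac{W_p(s|x)\,W_D(s|\hat s)}{W_{p*\alpha}(s|v)\,\Gamma(x,v,\hat s)},\qquad\Gamma(x,v,\hat s)=\sum_s\frac{W_p(s|x)\,W_D(s|\hat s)}{W_{p*\alpha}(s|v)}.
\end{equation}
Note that $\sum_xW_\alpha(x|v)\Gamma(x,v,\hat s)=1$. Given $(M,J)$ and the labels, $\prod_tW_\alpha(x_t|V_t)\Gamma(x_t,V_t,\hat S_t)$ is therefore a probability mass function of $x^n$, generated in label order. (On histories of probability zero, $V_t$ is defined arbitrarily.) Its cross entropy is at least $H(X^n|M,J)$, so (\ref{eq:firstgap}) gives
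\begin{equation}
    \sum_tE[\log\Gamma(X_t,V_t,\hat S_t)]\le I(X^n;J|M)+Cn\epsilon. \label{eq:gamma}
\end{equation}
Because $\log\Gamma$ is bounded and $\delta\le\epsilon$, (\ref{eq:gamma}) remains valid, with a larger $C$, when $X_t$ on the left is replaced by $\tilde X_t$.

Let $\sigma_t=\Pr(S_t=1|\tilde X^n,J,S^{t-1})$. Given $\tilde X^n$, the pair $(S^n,J)$ is independent of $X^n$ and the labels. Thus $\sigma_t$ is unchanged if we also condition on $X^n$ and the labels, after which $V_t$ and $\hat S_t$ are known. By (\ref{eq:ratio}) and (\ref{eq:gamma}),
\begin{align}
    \sum_tE\big[\KL\big(\sigma_t\,\|\,G(1|\tilde X_t,V_t,\hat S_t)\big)\big]
    &=-H(S^n|\tilde X^n,J)-\sum_tE[\log G(S_t|\tilde X_t,V_t,\hat S_t)]\\
    &\le I(S^n;J|\tilde X^n)+I(X^n;J|M)+n\big(h(D)-h(p*\alpha)\big)+Cn\epsilon\\
    &\le Cn\epsilon. \label{eq:secondgap}
\end{align}
For the last step, the two mutual informations sum to $H(J|\tilde X^n)+H(J|M)-H(J|X^n)$. This is at most $nR_2$, since $H(J|\tilde X^n)=H(J|\tilde X^n,X^n)\le H(J|X^n)$.

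The log-odds of $G(1|x,v,\hat s)$ are
\begin{equation}
    \lambda_p(2x-1)+\lambda_D(2\hat s-1)-\lambda_{p*\alpha}(2v-1).
\end{equation}
Since $\lambda_D>\lambda_{p*\alpha}>0$, the four pairs $(v,\hat s)$ give four distinct values for each $x$. Let $\hat V_t$ be the $v$-component of a pair that minimizes $|\sigma_t-G(1|\tilde X_t,v,\hat s)|$. It is a function of $(\tilde X^n,S^n)$. By (\ref{eq:secondgap}), Pinsker's inequality and Markov's inequality, $\avg{\Ind\{\hat V_t\ne V_t\}}\le C\epsilon$.

The event $\{\tau_t>\kappa\}$ has probability $1-\kappa>0$ and is independent of $(\hat V_t,V_{t,\kappa})$. On this event $V_t=V_{t,\kappa}$. Hence
\begin{equation}
    \avg{\Ind\{\hat V_t\ne v_t(X^n)\}}\le C\epsilon. \label{eq:guess}
\end{equation}
Finally, draw $\bar X^n$ from the conditional law of $X^n$ given $\tilde X^n$, using fresh randomness. Then (\ref{eq:guess}) also holds for $\bar X^n$, and $\bar X^n$ is the output of $X^n$ through a $\mathrm{BSC}(\delta*\delta)$. The triangle inequality completes the proof.
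\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:sensitive}]
Generate the noisy sequence by resampling the coordinates in a random set $K$, which contains each coordinate independently with probability $2a$. Given the labels, $K$ and $X_{K^c}$, the original and noisy sequences are i.i.d. Hence
\begin{equation}
    \NS(a)=2\avg{\Var(V_{t,\kappa}|\tau^n,K,X_{K^c})}.
\end{equation}
The variable $V_{t,\kappa}$ depends on the labels only through $\mathcal A=\{i\ne t:\tau_i\le\kappa\}$. Revealing $X_{\mathcal A}$ and $X_t$ as well can only reduce the expected variance. Each coordinate outside $\mathcal A\cup\{t\}$ then remains hidden independently with probability $2a$, exactly as it does in $O_{t,\theta_a}$ for $\theta_a=1-2a(1-\kappa)$. Therefore
\begin{equation}
    \NS(a)\ge2\avg{\Var(V_{t,\kappa}|O_{t,\theta},X_t)}\quad\text{for all }\theta\in[\theta_a,1]. \label{eq:nsvar}
\end{equation}

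Since $\theta_a\ge\kappa$, (\ref{eq:marks}) provides a $\theta\in[\theta_a,1]$ for which
\begin{equation}
    e_t:=E\big[\,|\pi_{t,\theta}-\alpha*V_{t,\kappa}|\;\big|\;O_{t,\theta}\big]\qquad\text{satisfies}\qquad\avg{e_t^2}\le C\epsilon/a.
\end{equation}
For $C_1$ sufficiently large, the event $\{e_t\le\alpha(1-2\alpha)/8\}$ thus has probability at least $1/2$, on average over $t$.

Let $q(x,v)=\Pr(X_t=x,V_{t,\kappa}=v|O_{t,\theta})$, with second marginal $q(v)$. Since $V_{t,\kappa}$ is a function of $(M,O_{t,\theta})$, we have $|q(x,v)-q(v)W_\alpha(x|v)|\le e_t$. Since $X_t$ is independent of $O_{t,\theta}$, we have $E[\pi_{t,\theta}|O_{t,\theta}]=1/2$, and hence $|q(v)-1/2|\le e_t/(1-2\alpha)$. On the above event, it follows that
\begin{equation}
    q(x,v)\ge\frac\alpha2-\frac{2e_t}{1-2\alpha}\ge\frac\alpha4\quad\text{for all }x,v,
\end{equation}
and so
\begin{equation}
    E\big[\Var(V_{t,\kappa}|O_{t,\theta},X_t)\,\big|\,O_{t,\theta}\big]=\sum_x2\,q(x,0)\,q(x,1)\ge\frac{\alpha^2}{4}.
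\end{equation}
Substituting this in (\ref{eq:nsvar}) gives $\NS(a)\ge\alpha^2/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chaos}}\label{app:chaos}
Let $M=f(X,U)$, and define $O_{t,\theta}$ as in (\ref{eq:O}). Let $\Pi_{t,\theta}$ be the conditional law of $X_t$ given $(M,U,O_{t,\theta})$, and set
\begin{equation}
    \Psi(\theta)=\avg{\sum_x\Pi_{t,\theta}(x)\log\frac{\Pi_{t,\theta}(x)}{P_X(x)L(x,Y_t)}}=\frac1n\sum_tI(X_t;M,U,O_{t,\theta})-\avg{\log L(X_t,Y_t)}.
\end{equation}
The first expression is nonnegative by (\ref{eq:dual2}), and the second is nondecreasing in $\theta$. The chain rule in label order and (\ref{eq:dual1}) give
\begin{equation}
    \int_0^1\Psi(\theta)\,d\theta=\tfrac1nI(X;M|U)-R_I(D)+\lambda\big(E[d(X,Y)]-D\big)\le\epsilon.
\end{equation}
Hence $\Psi(1-\delta)\le\epsilon/\delta$.

Let $q_t$ be the conditional law of $(X_t,Y_t)$ given $(U,O_{t,1-\delta})$. Its first marginal is $P_X$. Pinsker's inequality applies to the sub-probability vector $P_X(\cdot)L(\cdot,y)$ after its missing mass is placed on a dummy symbol. With Jensen's inequality, it gives
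\begin{equation}
    \avg{\sum_{x,y}\Big|q_t(x,y)-P_X(x)L(x,y)\sum_{x'}q_t(x',y)\Big|}\le\sqrt{2\epsilon/\delta}. \label{eq:residual}
\end{equation}

Now consider the linear system
\begin{equation}
    q\ge0,\qquad\sum_yq(x,y)=P_X(x),\qquad q(x,y)=P_X(x)L(x,y)\sum_{x'}q(x',y).
\end{equation}
Its solutions are the joint laws with source marginal $P_X$ that attain equality in $I(X;Y)\ge E[\log L(X,Y)]$. By (\ref{eq:dual1}), these are the minimizers of $I(X;Y)+\lambda E[d(X,Y)]$, so the only solution is $P_X\times Q$. Hoffman's bound~\cite{hoffman} states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the constraint violation. Thus (\ref{eq:residual}) implies
\begin{equation}
    \avg{\|q_t-P_X\times Q\|_1}\le C\sqrt{\epsilon/\delta}. \label{eq:close}
\end{equation}

Generate $X'$ by resampling the coordinates with $\tau_i>1-\delta$. Given $U$, the resampled set and the remaining symbols, $Y$ and $Y'$ are i.i.d. If $t$ is not resampled, then $Y_t$ and $Y'_t$ each have conditional law $q_t(X_t,\cdot)/P_X(X_t)$. By (\ref{eq:close}), this law is within $C\sqrt{\epsilon/\delta}$ of $Q(\cdot|X_t)$ on average. Position $t$ is resampled with probability $\delta$, independently of $(X_t,q_t)$, which completes the proof. \hfill$\square$

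\end{document}
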